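# Secure Blind Aggregation via Over-the-Air q-QAM: Asymptotic Capacity Against a Server with Unlimited Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind over-the-air federated learning, $K$ devices send $q$-ary quadrature amplitude modulation (QAM) symbols to a multi-antenna server that knows only the sum of their channels. We ask how fast the server can learn the sum of their data, modulo a sufficiently large prime, while learning nothing else, however many antennas it has. We assume independent, identically distributed Rayleigh block fading with coherence length $T$, and no secret keys or feedback. The server is honest but curious, colludes with all but $\kappa$ devices, and has enough antennas to decode QAM sums. At fixed signal-to-noise ratio, order $K^2q\ln(Kq)$ antennas suffice.

We determine the capacity $C$, with its leading constant, in two limits. For fixed $q$ and $\kappa\to\infty$, uniformly in $T\le e^{\sqrt\kappa}$, the ratio $C/\ln q$ is asymptotic to $1-\tau/2$ for $\tau\le1$ and to $1/(2\tau)$ for $\tau\ge1$, where $\tau=T\ln\kappa/(\kappa\ln q)$. For fixed $K,\kappa,T$ and $q\to\infty$, the ratio tends to the maximum of $t(\kappa-1-t)/((\kappa-1)T)$ over integers $0\le t\le T$. Both converses cover every randomized QAM code. They rest on sharp bounds for the entropy of a matrix with independent rows, given the sum of its rows and its Gram matrix.

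## I. Introduction

Federated edge learning keeps training data on the devices and sends only gradients to an edge server (ES). Over-the-air computation (OAC) lets the devices send these gradients simultaneously. Because the ES receives a superposition, OAC appears to protect the individual gradients as well as to save bandwidth.

Razavikia, da Silva Júnior and Fischione [1] proposed a digital OAC scheme that needs no channel state information (CSI) at the devices. The devices use ordinary QAM, and the ES suppresses the fading with a large array steered by the sum of the channel vectors. However, a large array can also separate users. An ES with individual CSI and enough antennas decodes every device.

The ES in [1] lacks exactly this information, so its ignorance might serve as a source of secrecy. On the other hand, QAM symbols are discrete, and a long fading block gives the ES many equations from which to recover them without pilots. This paper determines how much a blind QAM uplink can hide.

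### A. Literature Review

The sum-channel receiver appears in [2] for analog transmission and in [1], [3] for digital transmission. Receivers with no CSI are studied in [4]. These works concern the accuracy of aggregation. Pilot-free decoding of finite constellations [5] shows why secrecy cannot be taken for granted.

Secure aggregation usually relies on shared keys or on links between devices [6]–[8]. Keyless secure sums over a multiple access channel were studied for two senders in [9]–[11]. The closest work is by Hayashi [12]. He defined the secure modulo-sum capacity for many senders, determined it for channels with a group symmetry, and gave a general lower bound using a common linear hash. The blind fading channel does not have that symmetry.

Anonymity also yields secure sums [13], [14]. Shuffling the blocks of $\kappa$ devices hides at most $\ln\kappa$ nats per device. We show that a long blind fading block hides order $\kappa/\ln\kappa$ nats per device. The benefit of denying CSI to an external eavesdropper is analyzed in [15], whereas our adversary is the receiver itself. We know of no published converse for secure aggregation with QAM over the blind channel.

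### B. Our Contribution

Let $\kappa$ be the number of devices that do not collude with the ES. For the model of Section II, we prove the following.

- **Capacity with many devices.** For every fixed QAM order and $T\le e^{\sqrt\kappa}$, we determine the secure capacity up to a factor $1+o(1)$ as $\kappa\to\infty$ (Theorem 1). The critical coherence length is $\kappa\ln q/\ln\kappa$. Far below it, secrecy costs a vanishing fraction of the rate. Above it, additional symbols in a block add nothing to leading order.
- **Capacity with high-order modulation.** For fixed $K,\kappa,T$, we determine the exact pre-log as $q\to\infty$ (Theorem 2).
- **Required number of antennas.** Both limits are attained once the ES has the explicit number of antennas in (2). Secrecy holds for any number of antennas.

The main new results are the two converses. The first bounds the entropy one column at a time. Each step resembles the coin-weighing problem of Erdős and Rényi [16], except that the weighing matrix has arbitrary independent rows and is correlated with the unknown vector. We handle this with a convolution inequality of the kind developed for binary cubes in [17], [18]. The second converse reduces the problem to the decoupling theorem of Guo, Oh, Zhang and Zorin-Kranich [19].

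The matching code follows the hashing construction of [12]. Its analysis combines known tools: random binning [21], classification of collisions by rank as for nested linear codes [22], and the extremal-subspace argument of Harder and Narasimhan [23].

### C. Organization of the Paper

Section II gives the model and Section III the code. Section IV states the capacity results, Section V evaluates the achievable rate, and Section VI concludes. The proofs are in the Appendix.

### D. Notations

Logarithms are natural. We write $H$ for entropy, $h_2$ for binary entropy, and $[K]=\{1,\dots,K\}$. The law $\mathcal{CN}(0,v)$ is circularly symmetric Gaussian with second moment $v$. The distance between two laws is their total variation distance.

## II. System Model

### A. Learning Model

In one training round, device $k\in[K]$ holds a quantized gradient $w_k\in\mathbb F_p^N$, and the ES needs $\sum_kw_k$. Here $p$ is any prime with $p>K$ and $p\ge\sqrt q$. If $p$ exceeds $K$ times the largest quantization index, the modular sum equals the integer sum. No distribution is assumed for the gradients.

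### B. Communication Model

As in [1], let $q=a^2$, where $a\ge2$ is a power of two. We label the constellation by
$$\mathcal A=\{u+\mathrm iv:\ u,v\in\{0,\dots,a-1\}\}.$$
The label $s$ is transmitted as $s-s_0$, where $s_0=(a-1)(1+\mathrm i)/2$.

In one fading block, device $k$ sends $s_k\in\mathcal A^T$. An ES with $N_r$ antennas observes
$$Y=\sum_{k=1}^Kh_k(s_k-s_0\mathbf 1)^{\mathsf T}+Z,\qquad \bar h=\sum_{k=1}^Kh_k .$$
The vectors $h_k\sim\mathcal{CN}(0,I_{N_r})$ and the $\mathcal{CN}(0,\sigma_z^2)$ entries of $Z$ are independent, and are drawn afresh in each block. The independently fading subchannels of [1] correspond to $T=1$.

For a matrix $S$ with rows $s_k$, define
$$V(S)=\Big(\sum_ks_k,\ \sum_ks_ks_k^{\mathsf H}\Big). \tag{1}$$
Given $S$, the observations at different antennas are independent centered Gaussian vectors. Their common covariance and $V(S)$ determine each other. Thus no array reveals more than $V(S)$, and a sufficiently large array reveals $V(S)$ with probability as close to one as desired.

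### C. Security Model

A code uses $n$ blocks and a public random variable $U$, which the ES also knows. Device $k$ chooses its $nT$ symbols as an arbitrary function of $w_k$, $U$ and independent private randomness. There is no feedback. All parties follow the protocol.

Fix $2\le\kappa\le K$. For $\mathcal H\subseteq[K]$, let $V^n_{\mathcal H}$ be the list of statistics (1) in the $n$ blocks, computed from the rows in $\mathcal H$ only.

**Definition 1.** A code has error $\epsilon$ if both of the following hold.

1. For all gradients, the ES recovers $\sum_kw_k$ from its $N_r$ antennas with probability at least $1-\epsilon$.
2. For every $\mathcal H$ of size $\kappa$, any two choices of $(w_k)_{k\in\mathcal H}$ with equal sums give laws of $(U,V^n_{\mathcal H})$ at distance at most $\epsilon$.

The secure capacity $C$ is the supremum of the rates $N\ln p/(nT)$ attainable with $n\to\infty$ and $\epsilon\to0$.

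By Section II-B, the second condition is equivalent to secrecy against arrays of every size when the devices outside $\mathcal H$ collude with the ES. Even without secrecy, the rate cannot exceed $\ln q$.

## III. Encoding and Decoding

Choose an integer $1\le t\le T$. Each device uses $t$ symbols per block and sends the label $0$ in the remaining positions. The real and imaginary parts of its active labels form a row vector $X_k\in\{0,\dots,a-1\}^{2tn}$, which we also view over $\mathbb F_p$.

Let $L=N+N'$, where $N'$ is the number of check symbols. The public randomness consists of a uniform matrix $\Lambda\in\mathbb F_p^{2tn\times L}$ and independent uniform vectors $u_k\in\mathbb F_p^L$.

**Encoder.** Device $k$ draws $X_k$ uniformly from the solutions of
$$X_k\Lambda=(w_k,0)+u_k .$$
If there is no solution, it takes $X_k=0$.

**Decoder.** For each active column $y$ of $Y$, the ES rounds
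$$Ks_0+K\,\bar h^{\mathsf H}y/\|\bar h\|^2$$
to the nearest Gaussian integer. Up to normalization, this is the beamformer of [1], [2], and it estimates $\mu=\sum_kX_k$. The last $N'$ entries of $\mu\Lambda$ are public, and the ES uses them to correct rounding errors. It outputs the first $N$ entries of $\mu\Lambda-\sum_ku_k$.

**Proposition 1.** *Suppose that*
$$N_r\ge N^*:=(1+2K^2q+4K\sigma_z^2)\ln(Kq). \tag{2}$$
*Then, for every integer $1\le t\le T$,*
$$C\ge\frac tT\left[\ln q-\frac{t\ln(9q\sqrt\kappa)+\ln(81\kappa)}{\kappa-1}-\frac{4\ln(Kq)}{Kq}\right]. \tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Repeating a block under fresh fading has the same effect as adding antennas, and reveals nothing beyond $V(S)$. Hence any $N_r\ge1$ achieves the rate (3) divided by $\lceil N^*/N_r\rceil$.

## IV. Theoretical Capacity Analysis

### A. Reduction to an Entropy Problem

Define
$$\Phi=\max H(S\mid V(S)),$$
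where the maximum is over all random $S\in\mathcal A^{\kappa\times T}$ with independent rows. The rows may have different laws, and the entries within a row may depend on each other arbitrarily.

**Proposition 2.** *For every $N_r$, we have $C\le\Phi/((\kappa-1)T)$.*

*Proof.* See Appendix C. ∎

**Remark 2.** If the ES knew each $h_k$, an unlimited array would reveal $S$ itself. The same proof would then give $C=0$. The whole secure rate is therefore due to the absence of individual CSI.

### B. Capacity with Many Devices

Let
$$T_0=\frac{\kappa\ln q}{\ln\kappa},\qquad f(\tau)=\begin{cases}1-\tau/2,&\tau\le1,\\ 1/(2\tau),&\tau\ge1.\end{cases}$$

**Theorem 1.** *Fix $q$ and let $\kappa\to\infty$. Uniformly over $1\le T\le e^{\sqrt\kappa}$,*
$$\Phi=(1+o(1))\,\kappa T\,f(T/T_0)\ln q .$$
*Moreover, uniformly over these $T$, all $K\ge\kappa$ and all $N_r\ge N^*$,*
$$C=(1+o(1))\,f(T/T_0)\ln q .$$

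*Proof.* See Appendix D. ∎

In this range, $C/\ln q\to1$ if and only if $T=o(\kappa/\ln\kappa)$. At $T=T_0$, secrecy costs half of the rate. For $T\ge T_0$, a block carries
$$(1+o(1))\,\frac{\kappa(\ln q)^2}{2\ln\kappa}$$
secure nats of the sum, regardless of its length. Shaping, sparse signaling and device-specific codebooks do not improve the leading term.

### C. Capacity with High-Order Modulation

**Theorem 2.** *Fix $K$, $\kappa$ and $T$. Let $q\to\infty$ with $N_r\ge N^*$, and put $t^*=\min\{T,\lfloor(\kappa-1)/2\rfloor\}$. Then*
$$\frac{\Phi}{\ln q}\to t^*(\kappa-1-t^*),\qquad \frac{C}{\ln q}\to\frac{t^*}{T}\left(1-\frac{t^*}{\kappa-1}\right).$$

*Proof.* See Appendix F. ∎

**Remark 3.** The pre-log per block has the form of the noncoherent MIMO pre-log of Zheng and Tse [25]. Here $\kappa-1$ takes the place of their coherence time, and $T$ takes the place of their number of antennas.

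## V. Numerical Evaluation

The table evaluates the bound (3) for $K=\kappa=200$ and $q=64$.

| Coherence length $T$ | 1 | 10 | 45 | 200 |
|---|---|---|---|---|
| Active symbols $t$ | 1 | 10 | 45 | 45 |
| Lower bound on $C/\ln q$ | 0.97 | 0.87 | 0.49 | 0.11 |

At this size, $\ln(9q)$ is not small compared with $\ln\sqrt\kappa$, so (3) is still well below the asymptotic formula of Theorem 1. Also, $N^*$ exceeds $4\times10^7$ here, so a physical array would need the repetition of Remark 1. The table shows the cost of secrecy in addition to the cost of exact blind decoding.

## VI. Conclusion

We determined the secure aggregation capacity of the blind QAM uplink for many devices and for high-order modulation. In both limits, the optimal scheme hashes nearly uniform QAM symbols and stops using a fading block after a critical number of symbols.

The results assume equal channel variances, as in [1]. With known, rationally independent variances, an unlimited array would recover $S$. We do not claim efficient encoding or decoding. Feedback, smaller arrays, and the joint growth of $q$ and $\kappa$ are not settled here.

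## Appendix

### A. Proof of Proposition 1

Let $S$ be uniform on $\mathcal A^{\kappa\times t}$, and put $\lambda=H(S\mid V(S))/(\kappa-1)$. The sum and any $\kappa-1$ rows determine $S$, so $\lambda\le t\ln q$.

An integer random variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$. The statistic $V(S)$ consists of $2t$ integers of variance at most $\kappa q$ and $t^2$ integers of variance at most $4\kappa q^2$. Since $H(S\mid V)=\kappa t\ln q-H(V)$,
$$\Phi\ge(\kappa-1)\lambda\ge(\kappa-1)t\ln q-t^2\ln(9q\sqrt\kappa)-t\ln(81\kappa). \tag{4}$$

Put $\Delta=4\ln(Kq)/(Kq)$. By (4), it suffices to achieve the rate $(\lambda-t\Delta)/T$, which we may assume is positive. For a small $\delta>0$, take
$$L=\lfloor n(\lambda-2\delta)/\ln p\rfloor,\qquad N'=\lceil nt\Delta/\ln p\rceil .$$

*An auxiliary experiment.* Fix the gradients. Draw the $X_k$ uniformly and independently of each other and of $\Lambda$, and define $u_k=X_k\Lambda-(w_k,0)$. Given $(\Lambda,u_1,\dots,u_K)$, the $X_k$ have the same law as in the actual code. By the leftover hash lemma, the laws of $(\Lambda,u_1,\dots,u_K)$ in the two experiments are at distance at most $K(p^L/q^{tn})^{1/2}\to0$. We may therefore work in the auxiliary experiment.

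*Reliability.* Consider one active column, with labels $x_k$ and mean label $\bar x$. Then
$$y=(\bar x-s_0)\bar h+\tilde z,\qquad \tilde z=\sum_k(x_k-\bar x)h_k+z .$$
Given the labels, $\tilde z$ is Gaussian and uncorrelated with $\bar h$, hence independent of it. Its entries have variance $v\le Kq/2+\sigma_z^2$. Given $\bar h$, the error before rounding is thus $\mathcal{CN}(0,K^2v/\|\bar h\|^2)$. Rounding fails with probability at most
$$\mathbb E\exp\Big(-\frac{\|\bar h\|^2}{4K^2v}\Big)=\Big(1+\frac1{4Kv}\Big)^{-N_r}\le\gamma:=\frac1{Kq}.$$

We have $h_2(\gamma)+\gamma\ln(K^2q)\le\gamma(1+3\ln(Kq))<\Delta$. Choose $\gamma'\in(\gamma,1/2)$ such that $\Delta':=h_2(\gamma')+\gamma'\ln(K^2q)<\Delta$.

The ES lists all possible sums that differ from its estimate in at most $\gamma'tn$ complex positions. Each position has at most $K^2q$ possible values, so the list has size at most $e^{nt\Delta'}$. It contains $\mu$ with probability tending to one, because the blocks are independent. The list and $\mu$ are independent of $\Lambda$. A candidate that differs from $\mu$ modulo $p$ therefore passes the $N'$ checks with probability $p^{-N'}\le e^{-nt\Delta}$. Hence the error probability tends to zero.

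*Secrecy.* Fix $\mathcal H$. Let $X$ be the matrix with rows $X_k$, $k\in\mathcal H$. Its row sum $\mu_{\mathcal H}$ is determined by $V^n_{\mathcal H}$.

**Lemma 1.** *Given $(\Lambda,V^n_{\mathcal H})$, let $R$ be uniform among the matrices in $\mathbb F_p^{\kappa\times L}$ whose rows sum to $\mu_{\mathcal H}\Lambda$. The distance between the laws of $(\Lambda,V^n_{\mathcal H},X\Lambda)$ and $(\Lambda,V^n_{\mathcal H},R)$ tends to zero.*

*Proof.* See Appendix B. ∎

Thus, up to a vanishing distance, $(u_k)_{k\in\mathcal H}$ is conditionally uniform subject to
$$\sum_{k\in\mathcal H}u_k=\mu_{\mathcal H}\Lambda-\Big(\sum_{k\in\mathcal H}w_k,\,0\Big).$$
This law depends on the gradients in $\mathcal H$ only through their sum. Given $\Lambda$, the remaining $u_k$ are independent of $X$. All the bounds are uniform in the gradients. Letting $\delta\to0$ completes the proof. ∎

### B. Proof of Lemma 1

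Consider the subspaces $A\subseteq\mathbb F_p^\kappa$ that contain $\mathbf 1$. Write $AX=(\alpha^{\mathsf T}X)_{\alpha\in A}$, and let $\varphi(A)=H(AX\mid V)$ for a single block. Then $\varphi(\langle\mathbf 1\rangle)=0$ and $\varphi(\mathbb F_p^\kappa)=(\kappa-1)\lambda$. We first show that
$$\varphi(A)\ge\lambda(\dim A-1). \tag{5}$$

Let $\lambda_0$ be the minimum of $\varphi(A)/(\dim A-1)$ over $\dim A\ge2$. The function $g(A)=\varphi(A)-\lambda_0(\dim A-1)$ is nonnegative. Submodularity of entropy gives
$$g(A+A')+g(A\cap A')\le g(A)+g(A').$$
Hence the sum $A^*$ of all subspaces with $g=0$ also has $g(A^*)=0$.

The rows are exchangeable given $V$, so $A^*$ is invariant under coordinate permutations. It contains a nonconstant vector. Swapping two unequal coordinates of this vector and subtracting shows that $A^*$ contains some $e_i-e_j$, and therefore all of them. It also contains $\mathbf 1$, whose coordinate sum is nonzero because $p>\kappa$. Thus $A^*=\mathbb F_p^\kappa$ and $\lambda_0=\lambda$, which proves (5).

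Call $X$ typical if $P(AX\mid V^n_{\mathcal H})\le e^{-n(\varphi(A)-\delta)}$ for every $A$. There are finitely many $A$, so $X$ is typical with probability tending to one.

Fix $V^n_{\mathcal H}$. Let $\pi$ be the conditional law of $X$ restricted to the typical values, let $\theta\le1$ be its mass, and let $\pi_\Lambda$ be its image under $X\mapsto X\Lambda$. Two matrices $X,X'$ have the same image with probability $p^{-L\operatorname{rank}(X-X')}$. The left kernel of $X-X'$ contains $\mathbf 1$ and has dimension $\kappa-\operatorname{rank}(X-X')$. Apply Cauchy–Schwarz, and then group the pairs by their left kernel:
$$\begin{aligned}
\mathbb E_\Lambda\|\pi_\Lambda-\theta P_R\|_1^2
&\le\sum_{X,X'}\pi(X)\pi(X')\big(p^{L(\kappa-1-\operatorname{rank}(X-X'))}-1\big)\\
&\le\sum_{A:\,\dim A\ge2}p^{L(\dim A-1)}e^{-n(\varphi(A)-\delta)} .
\end{aligned}$$
By (5) and the choice of $L$, each term is at most $e^{-n\delta}$. Since $\mathbb E\theta\to1$, the lemma follows. ∎

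### C. Proof of Proposition 2

Take a code with error $\epsilon$ and a set $\mathcal H$ of size $\kappa$. Let $W=(W_k)_{k\in\mathcal H}$ be uniform, and put $\ell=N\ln p$.

Given $U$ and the symbols of device $k$, one can simulate the channel and the other devices with zero gradients, and then run the decoder. By Fano's inequality, the entropy of $W_k$ given $U$ and these symbols is at most $\ln2+\epsilon\ell$. Given $U$, the rows in each block are independent. Therefore
$$H(W\mid U,V^n_{\mathcal H})\le n\Phi+\kappa(\ln2+\epsilon\ell).$$

By secrecy, the law of $(W,U,V^n_{\mathcal H})$ is within $\epsilon$ of a law under which $W$ is uniform and $(U,V^n_{\mathcal H})$ depends on $W$ only through its sum. Under that law, the conditional entropy of $W$ is at least $(\kappa-1)\ell$. Coupling the two laws and conditioning on whether they agree gives
$$H(W\mid U,V^n_{\mathcal H})\ge(\kappa-1)\ell-\ln2-\epsilon\kappa\ell .$$
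Combine the two bounds, divide by $nT$, and let $n\to\infty$ and $\epsilon\to0$. ∎

### D. Proof of Theorem 1

Put
$$F=Tf(T/T_0)\ln q=\max_{0\le t\le T}\Big(t\ln q-\frac{t^2\ln\kappa}{2\kappa}\Big),$$
where $t$ is real. Note that $F\ge\frac12\min\{T,T_0\}\ln q$.

For the lower bounds, take $t=\min\{T,\lfloor T_0\rfloor\}$. Since $t/\kappa\to0$, the bracket in (3) equals $\ln q-t\ln\kappa/(2\kappa)-o(1)$, and its main part is at least $\frac12\ln q$. Thus $TC\ge(1-o(1))F$. In the same way, (4) gives $\Phi\ge(1-o(1))\kappa F$.

By Proposition 2, it remains to prove $\Phi\le(1+o(1))\kappa F$. If $T<\kappa/(\ln\kappa)^2$, this follows from $\Phi\le\kappa T\ln q$. Assume from now on that $\kappa/(\ln\kappa)^2\le T\le e^{\sqrt\kappa}$.

**Lemma 2.** *Fix $a\ge2$ and $0<\varepsilon<1$. For all sufficiently large $m$, put*
$$c=\frac{(1-\varepsilon)\ln m}{2\ln a},\qquad \frac1r=1-\frac cm .$$
*Then, in every dimension $d$, all nonnegative functions $f_1,\dots,f_m$ on $\mathbb Z^d$ supported in $\{0,\dots,a-1\}^d$ satisfy*
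$$\|f_1*\dots*f_m\|_\infty\le\prod_{k=1}^m\|f_k\|_r . \tag{6}$$
*In particular, if $\|f_k\|_1\le1$ and $\|f_k\|_\infty\le e^{-\eta}$ for all $k$, then the left side is at most $e^{-c\eta}$.*

*Proof.* See Appendix E. ∎

Fix $0<\varepsilon<1/2$. Take $m=\lceil\kappa^{1-\varepsilon}\rceil$ and $c$ as in Lemma 2, so that $c\ln q\ge(1-\varepsilon)^2\ln\kappa$. Define
$$\psi(\eta)=\max\Big\{0,\ 1-\frac{c\eta}{\kappa\ln q}\Big\},\qquad D=\Big\lceil\frac{\kappa\ln q}c\Big\rceil .$$
Let $S$ have independent rows. We will show that, once a row has used $\eta$ nats of randomness, its further randomness counts toward $H(S\mid V)$ with weight at most $\psi(\eta)$, up to lower-order terms.

**Step 1: One column at a time.** Fix $j\in[T]$. Let $x$ be column $j$ of $S$. Let $B$ be the matrix of the earlier columns, with rows $b_k$. Write $x'\sim x$ if $x'\in\mathcal A^\kappa$, $B^{\mathsf H}x'=B^{\mathsf H}x$ and $\|x'\|=\|x\|$. Both $B^{\mathsf H}x$ and $\|x\|$ are determined by $V(S)$. The chain rule therefore gives
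$$H(S\mid V)\le\sum_{j=1}^T\mathbb E\rho_j,\qquad \rho_j=\ln\sum_{x'\sim x}\frac{P(x'\mid B)}{P(x\mid B)} . \tag{7}$$

Let $\mathcal E_j$ be the event that $x$ lies outside the column span of $B$, and put $\beta_j=P(\mathcal E_j)$. Then $\sum_j\beta_j=\mathbb E\operatorname{rank}S\le\kappa$.

Outside $\mathcal E_j$, the relation $x'\sim x$ makes $x'-x$ orthogonal to $x$, and equality of the norms forces $x'=x$. Hence $\rho_j=0$ outside $\mathcal E_j$.

**Step 2: Sorting the alternatives.** Independence of the rows gives $P(x\mid B)=\prod_kP_k(x_k\mid b_k)$. Define
$$\eta_k=-\ln P_k(b_k),\qquad \iota_k=-\ln P_k(x_k\mid b_k).$$
Let $Z_d=\{k:\eta_k<d\}$ for integers $0\le d<D$, and let $Z_D=[\kappa]$. Whether $k\in Z_d$ depends only on $b_k$.

The *level* of $x'$ is the least $d$ such that $x'$ and $x$ differ in fewer than $4qm$ rows outside $Z_d$. Put
$$I_d=\sum_{k\in Z_d}\iota_k,\qquad M_d=\sum_{\substack{x'\sim x\\ x'\text{ of level }d}}\frac{P(x'\mid B)}{\prod_{k\notin Z_d}P_k(x_k\mid b_k)} .$$
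Then
$$e^{\rho_j}=\sum_{d=0}^De^{I_d}M_d . \tag{8}$$

**Step 3: Alternatives of high level are rare.** With $\Omega=(1+\kappa q^2)^{5qm}$, we claim that
$$\mathbb EM_d\le\Omega\,e^{-c(d-1)},\qquad 0\le d\le D. \tag{9}$$
The expectation is at most the sum of the weights
$$\prod_{k}P_k(b_k)P_k(x'_k\mid b_k)\prod_{k\in Z_d}P_k(x_k\mid b_k)$$
over all triples $(B,x,x')$ such that $x'\sim x$ and $x'$ has level $d$.

Let $d\ge1$. In such a triple, $x$ and $x'$ differ in at least $4qm$ rows with $\eta_k\ge d-1$. The constellation has fewer than $4q$ nonzero differences. Hence some set $J$ of $m$ of these rows has a common nonzero difference $x_k-x'_k$. Let $J'$ be the set of rows outside $Z_d$ in which $x$ and $x'$ differ, so that $|J'|<4qm$.

There are at most $\Omega$ choices for $J$, $J'$ and the values $(x_k,x'_k)$ on $J\cup J'$. Fix one choice, and bound the weight row by row.

- For $k\notin J\cup J'$, the factor is $P_k(b_k)P_k(x'_k\mid b_k)$, multiplied by $P_k(x_k\mid b_k)$ if $k\in Z_d$ and by $\mathbb 1\{x_k=x'_k\}$ otherwise. Its sum over $(b_k,x_k,x'_k)$ is one.
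- For $k\in J'\setminus J$, only $b_k$ is free, and the factor is at most $P_k(b_k)$.
- For $k\in J$, only $b_k$ is free, and the factor is at most $f_k(b_k):=P_k(b_k)\mathbb 1\{\eta_k\ge d-1\}$.

Fix all variables in the rows outside $J$. Since the difference is constant and nonzero on $J$, the equation $B^{\mathsf H}(x-x')=0$ determines $\sum_{k\in J}b_k$. Identify $b_k$ with a point of $\{0,\dots,a-1\}^{2(j-1)}$. We have $\|f_k\|_1\le1$ and $\|f_k\|_\infty\le e^{-(d-1)}$. By Lemma 2, the sum over the rows in $J$ is at most $e^{-c(d-1)}$. The other rows have total weight at most one, which proves (9) for $d\ge1$.

For $d=0$, the same count without $J$ gives $\mathbb EM_0\le\Omega$.

**Step 4: The bound for one column.** Define
$$\Xi=\sum_{d=0}^De^{cd}M_d,\qquad \Theta=\max\{1,\ q^{-\kappa}e^{I_D}\}.$$
By (9), $\mathbb E\Xi\le(D+1)\Omega e^c$. Also $\mathbb Ee^{I_D}=\mathbb E[1/P(x\mid B)]\le q^\kappa$, so $\mathbb E\Theta\le2$.

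For each $d$, we have $cd\ge(1-\psi(d))\kappa\ln q$ and $I_d\le\kappa\ln q+\ln\Theta$. Consequently,
$$I_d-cd\le\psi(d)I_d+\ln\Theta\le\sum_k\iota_k\psi(\eta_k)+\ln\Theta .$$
The last step uses $\psi(D)=0$ when $d=D$, and $\psi(d)\le\psi(\eta_k)$ for $k\in Z_d$ when $d<D$. Combining this with (8) and Step 1 gives
$$\rho_j\le\sum_k\iota_k\psi(\eta_k)+\mathbb 1_{\mathcal E_j}(\ln\Xi+\ln\Theta).$$
Jensen's inequality, conditional on $\mathcal E_j$, gives $\mathbb E[\mathbb 1_{\mathcal E_j}\ln\Xi]\le\beta_j\ln(\mathbb E\Xi/\beta_j)$, and likewise for $\Theta$. Restoring the column index,
$$\mathbb E\rho_j\le\sum_k\mathbb E[\iota_{kj}\psi(\eta_{kj})]+\beta_j\ln\big(2(D+1)\Omega e^c\big)+2\beta_j\ln\frac1{\beta_j}. \tag{10}$$

**Step 5: Summing over the columns.** We have $\sum_j\beta_j\le\kappa$ and $\beta\ln(1/\beta)\le\beta\ln T+1/T$. Also, $\ln\Omega=O(\kappa^{1-\varepsilon}\ln\kappa)$ and $\ln T\le\sqrt\kappa$. The last two terms of (10) therefore sum to $O(\kappa^{2-\varepsilon}\ln\kappa)$.

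For the first term, note that $\eta_{k1}=0$ and $\eta_{k,j+1}=\eta_{kj}+\iota_{kj}$, where $\eta_{k,T+1}=-\ln P_k(s_k)$. Let $\Psi(\eta)=\int_0^\eta\psi$. Since $\psi$ is nonincreasing,
$$\iota_{kj}\psi(\eta_{kj})\le\Psi(\eta_{k,j+1})-\Psi(\eta_{kj})+\iota_{kj}\big(\psi(\eta_{kj})-\psi(\eta_{k,j+1})\big).$$
The sum over $j$ is thus at most $\Psi(\eta_{k,T+1})+\max_j\iota_{kj}$.

The function $\Psi$ is concave and nondecreasing, and $\mathbb E\eta_{k,T+1}=H(s_k)\le T\ln q$. Hence $\mathbb E\Psi(\eta_{k,T+1})\le\Psi(T\ln q)$. Moreover,
$$\mathbb E\max_j\iota_{kj}\le\ln\sum_j\mathbb Ee^{\iota_{kj}}\le\ln(qT).$$
Substituting these bounds in (7) gives
$$H(S\mid V)\le\kappa\Psi(T\ln q)+O(\kappa^{2-\varepsilon}\ln\kappa),$$
where the implied constant depends only on $q$ and $\varepsilon$.

Finally, put $\vartheta=(1-\varepsilon)^2$. Then
$$\Psi(T\ln q)=\max_{0\le t\le T}\Big(t\ln q-\frac{t^2c\ln q}{2\kappa}\Big)\le\frac1\vartheta\max_{0\le t\le T}\Big(\vartheta t\ln q-\frac{(\vartheta t)^2\ln\kappa}{2\kappa}\Big)\le\frac F\vartheta .$$
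In the present range of $T$, the quantity $\kappa F$ is at least of order $\kappa^2/(\ln\kappa)^2$, so the error term is $o(\kappa F)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### E. Proof of Lemma 2

It suffices to prove (6) for $d=1$. Indeed, for larger $d$, fix the first coordinate $x_k$ of each argument and apply the inequality in dimension $d-1$. Then apply the one-dimensional inequality to the functions $x_k\mapsto\|f_k(x_k,\cdot)\|_r$. The last assertion of the lemma follows from $\|f\|_r\le\|f\|_1^{1/r}\|f\|_\infty^{c/m}$.

Let $d=1$, and normalize each $f_k$ to be a probability vector. Put
$$e_k=1-\max f_k,\qquad E=\sum_ke_k,\qquad \omega=\|f_1*\dots*f_m\|_\infty,\qquad E_0=\frac1{36a^4}.$$
Thus $\omega$ is the largest atom of a sum of independent variables with laws $f_k$. We use three bounds.

First, the Kolmogorov–Rogozin inequality [24] states that $\omega\le C_0/\sqrt E$ for an absolute constant $C_0$. Second, Jensen's inequality gives
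$$\prod_k\|f_k\|_r\ge\exp\Big(-\frac cm\sum_kH(f_k)\Big). \tag{11}$$

Third, suppose that $E\le1/2$, and fix a mode of each $f_k$. The sum equals the sum of the modes only if no variable, or at least two variables, leave their modes. The latter event has probability at most $E^2/2$. Every other value of the sum has probability at most $E$. Since $\prod_k(1-e_k)\ge1/2$, we obtain
$$\omega\le(1+E^2)\prod_k(1-e_k)\le e^{-E/2}. \tag{12}$$

*Case 1: $E\ge m^{1-\varepsilon/2}$.* For large $m$, we have $\omega\le C_0m^{-1/2+\varepsilon/4}\le m^{-(1-\varepsilon)/2}=e^{-c\ln a}$. Since $H(f_k)\le\ln a$, the claim follows from (11).

*Case 2: $E_0\le E<m^{1-\varepsilon/2}$.* Either some $e_k\ge E_0/2$, or some subfamily has $\sum e_k\in[E_0/2,E_0]$. Adding independent variables cannot increase the largest atom. Applying (12) to the subfamily in the second case, we get $\omega\le e^{-E_0/4}$ in both cases.

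On the other hand, $H(f_k)\le h_2(e_k)+e_k\ln a\le(2+\ln a)\sqrt{e_k}$. Hence
$$\frac cm\sum_kH(f_k)\le c\,(2+\ln a)\sqrt{E/m}\to0 .$$
The right side of (11) tends to one uniformly, which proves the claim for large $m$.

*Case 3: $E<E_0$.* The second largest value of $f_k$ is at least $e_k/a$. Therefore $\|f_k\|_r^r\ge(1-e_k)^r\big(1+(e_k/a)^r\big)$. For large $m$, we have $r\le3/2$ and $m^{r-1}\le2$, so
$$\sum_k(e_k/a)^r\ge\frac{m^{1-r}E^r}{a^2}\ge\frac{E^{3/2}}{2a^2}\ge3E^2 .$$
It follows that
$$\prod_k\|f_k\|_r\ge(1+3E^2)^{1/r}\prod_k(1-e_k)\ge(1+E^2)\prod_k(1-e_k).$$
By (12), this is at least $\omega$. ∎

### F. Proof of Theorem 2

The integer $t^*$ maximizes $t(\kappa-1-t)$ over $0\le t\le T$. The lower bounds follow from (3) and (4) with $t=t^*$, and are trivial if $t^*=0$. By Proposition 2, it remains to bound $\Phi$ from above.

**The decoupling theorem.** We use the following case of [19, Theorem 1.1]. Let $Q=(Q_1,\dots,Q_\nu)$ be quadratic forms on $\mathbb R^d$, and let $2\le r<\infty$. Restrict $\nu'$ linear combinations of the forms, with linearly independent coefficient vectors, to a subspace of dimension $d'$. Let $\mathfrak d(d',\nu')$ be the least number of variables on which they can depend, over all such choices and all linear coordinates on the subspace. Put
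$$\Gamma=\max_{0\le d'\le d,\ 0\le\nu'\le\nu}\Big[\big(d'-\mathfrak d(d',\nu')\big)\Big(\frac12-\frac1r\Big)-\frac{2(\nu-\nu')}r\Big].$$
There is $c_Q>0$ with the following property. Let $a$ be a power of two. For each $w\in\{0,\dots,a-1\}^d$, let $g_w$ have Fourier support within distance $c_Qa^{-2}$ of $\xi_w=(w/a,\,Q(w)/a^2)$. Then, for every $\varepsilon>0$,
$$\Big\|\sum_wg_w\Big\|_{L^r(\mathbb R^{d+\nu})}\le C_{Q,r,\varepsilon}\,a^{\Gamma+\varepsilon}\Big(\sum_w\|g_w\|_{L^r}^2\Big)^{1/2}.$$

If the forms have integer coefficients, the standard passage to exponential sums [20] gives, for all complex $b_w$,
$$\Big\|\sum_wb_we^{2\pi\mathrm i\,z\cdot(w,Q(w))}\Big\|_{L^r([0,1]^{d+\nu})}\le C'a^{\Gamma+\varepsilon}\|b\|_2 . \tag{13}$$
To see this, take $g_w(z)=b_we^{2\pi\mathrm i z\cdot\xi_w}\chi(z/a^2)$. Here $\chi$ is a Schwartz function with Fourier support in the ball of radius $c_Q$ and with $|\chi|\ge1$ on the unit cube. Then restrict the integral on the left to $[0,a^2]^{d+\nu}$, which is a union of whole periods.

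**From entropy to decoupling.** Identify $\mathbb C^T$ with $\mathbb R^{2T}$. Let $Q$ consist of the $\nu=T^2$ real coordinates of $ss^{\mathsf H}$, and take $r=2\kappa$. For independent rows with laws $P_k$, put
$$G_k(z)=\sum_{s\in\mathcal A^T}\sqrt{P_k(s)}\,e^{2\pi\mathrm i\,z\cdot(s,Q(s))}.$$
Shannon entropy is at most the Rényi entropy of order $1/2$. Jensen's inequality and Parseval's identity then give
$$e^{H(S\mid V)}\le\sum_v\Big(\sum_{S:\,V(S)=v}\sqrt{P(S)}\Big)^2=\int_{[0,1]^{2T+\nu}}\prod_{k=1}^\kappa|G_k|^2 .$$
Each $G_k$ has a coefficient vector of norm one. By Hölder's inequality and (13),
$$\Phi\le2\kappa(\Gamma+\varepsilon)\ln a+O(1). \tag{14}$$

**Computing the exponent.** Take a maximizing pair $(d',\nu')$. The $\nu'$ selected combinations vanish on a real subspace $\mathcal U\subseteq\mathbb C^T$ of dimension $d'-\mathfrak d(d',\nu')$. The restrictions of all the forms to $\mathcal U$ therefore span a space of dimension $\nu(\mathcal U)\le\nu-\nu'$. Hence
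$$2\kappa\Gamma\le(\kappa-1)\dim_{\mathbb R}\mathcal U-2\nu(\mathcal U).$$

Choose a complex basis of $\mathcal U\cap\mathrm i\,\mathcal U$ and a real basis of a complement of it in $\mathcal U$. By counting dimensions, these vectors together form a complex basis of $\mathcal U+\mathrm i\,\mathcal U$. A complex change of coordinates preserves the space of Hermitian forms. We may thus assume that
$$\mathcal U=\mathbb C^{t-u}\times\mathbb R^u\times\{0\},\qquad 0\le u\le t\le T .$$
Of the $t^2$ forms in the first $t$ coordinates, only the forms $\operatorname{Im}(s_i\bar s_j)$ between two real coordinates vanish on $\mathcal U$. The others involve disjoint sets of monomials and are linearly independent. So $\nu(\mathcal U)=t^2-u(u-1)/2$ and $\dim_{\mathbb R}\mathcal U=2t-u$, which gives
$$2\kappa\Gamma\le2t(\kappa-1-t)-u(\kappa-u).$$

If $u\le\kappa$, the right side is at most $2t^*(\kappa-1-t^*)$. If $u>\kappa$, then $u(u-\kappa)\le t(t-\kappa)$, and the right side is at most $t(\kappa-2-t)<0$. In both cases, $2\kappa\Gamma\le2t^*(\kappa-1-t^*)$.

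Since $\ln q=2\ln a$ and $\varepsilon$ is arbitrary, (14) yields $\limsup\Phi/\ln q\le t^*(\kappa-1-t^*)$. ∎
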